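# Generative Edge Tests without Sample Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

A directed edge can be tested by resampling the child node from a fitted generator and recomputing a nearest-neighbour dependence coefficient. The existing guarantee for this test reserves almost all the data for training, although simulations suggest that no split is needed. We determine when this is so, for vector-valued nodes and twice differentiable densities with Gaussian-type tails. The test is asymptotically equivalent to its oracle version, under the null and under alternatives, if three conditions hold. The generator has Hellinger error $o(n^{-1/4})$. This error is also below $n^{2/D-1/2}$ by a power of $\log n$, where $D$ is the largest dimension in which neighbours are sought. Finally, the generator retains $o(\sqrt n)$ information about the test covariates. Each condition is sharp up to logarithmic factors: beyond it, some generator drives the type I error to one. When the parents can be generated under similar error and information bounds, a one-step correction removes the condition involving $D$.

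## 1 Introduction

Conditional generative models supply null replicates for the conditional randomisation test of Candès et al. (2018). Chen, Shen and Pan (2026) use a causality-encoded diffusion model (CEDM) for this purpose. Their edge test, CEDMI, compares a multivariate conditional dependence coefficient (MCODEC) with its values on generated data. They prove type I error control when $n_1$ observations train the generator and a separate $n_2=o(n_1^{\beta/(1+q+2\beta)})$ are used for testing. Here $\beta$ is the smoothness and $q$ is the largest dimension of a node together with its parents. They also report that using the same data for both tasks preserves the size empirically and typically improves power. We ask when that variant is valid.

The standard analysis bounds the excess type I error by the total variation distance between the true and generated laws of the whole sample (Berrett et al., 2020). This requires a Hellinger error of $o(n^{-1/2})$ per observation, which $n$ observations cannot deliver. Recent work therefore brings in auxiliary data (Zhang, Chen and Leng, 2026; Yang et al., 2026). Niu et al. (2024) justify fitting on the test sample, but for a product-of-residuals statistic that needs a second regression model.

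Another literature studies the coefficient of Azadkia and Chatterjee (2021), from which MCODEC is built through the extension of Ansari and Fuchs (2022). For a scalar response, Shi, Drton and Han (2024) analyse its randomisation test with a known conditional law, and Gao, Han and Li (2026) obtain a normal limit and a bias-corrected test. The scale $n^{-1/4}$ appears in detection thresholds for Chatterjee's correlation (Auddy, Deb and Nandy, 2024), and $n^{-2/D}$ in the bias of matching estimators (Abadie and Imbens, 2006). To our knowledge, the effect of a fitted generator on the coefficient has not been determined.

We make three contributions, under the regularity stated in Assumption 1.

(a) **Statistical guarantees.** We give conditions under which unmodified CEDMI has asymptotically the same $p$-value as its oracle version, with or without splitting. The generator enters only through its error and the information it retains.

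(b) **Sharpness.** For each condition we construct a generator, just beyond it, whose type I error tends to one.

(c) **Methodology.** We correct the test so that error $o(n^{-1/4})$ suffices in every dimension, given a suitable generator for the parents.

Section 2 defines the test. Section 3 expands the effect of a generator and introduces the correction. Section 4 states the guarantees, Section 5 shows that they are sharp, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Edge inference with a fitted generator

### 2.1 The test and its oracle

Let $Y\in\mathbb R^d$ be the child, $X\in\mathbb R^s$ the tested parent and $Z\in\mathbb R^r$ the other parents, with $d,s,r\ge1$ fixed. The null hypothesis is $Y\perp X\mid Z$. We observe $n$ i.i.d. rows $(X_i,Z_i,Y_i)$. Write $W=(X,Z)$, and call $\mathbf W=(W_1,\dots,W_n)$ the design.

For $\ell\le d$, let $R_{i\ell}$ be the rank of $Y_{i\ell}$. Let $N^0_\ell(i)$ and $N^1_\ell(i)$ be the Euclidean nearest neighbours of row $i$ in the coordinates

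$$V^0_\ell=(Z,Y_1,\dots,Y_{\ell-1}),\qquad V^1_\ell=(X,Z,Y_1,\dots,Y_{\ell-1}).$$

The largest of these spaces has dimension $D=r+s+d-1$. Without ties, one minus the Azadkia–Chatterjee estimator of $Y_\ell$ on $V^e_\ell$ equals $6(n^2-1)^{-1}\sum_i(R_{i\ell}-R_{N^e_\ell(i),\ell})_+$. The normalising factors cancel in the empirical MCODEC, which is therefore

$$\xi_n=\frac{S}{U^0},\qquad S=U^0-U^1,\qquad U^e=\frac1{n^2}\sum_{\ell=1}^d\sum_i\bigl(R_{i\ell}-R_{N^e_\ell(i),\ell}\bigr)_+ .$$

A *generator* is a random kernel $\widehat Q(dy\mid z)$ with Lebesgue densities. It may depend on the observed sample. A replicate keeps the design and draws each $Y_i^*$ independently from $\widehat Q(\cdot\mid Z_i)$. With $M$ replicates, CEDMI returns

$$\mathsf p=\frac{1+\sum_{m=1}^M\mathbf 1\{\xi_n^{*(m)}\ge\xi_n^{\rm obs}\}}{1+M}.$$

The oracle $p$-value $\mathsf p^\circ$ uses instead the true law $Q$ of $Y$ given $Z$. It is valid under the null by exchangeability.

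### 2.2 Error and information of a generator

Let $P_W$ be the law of $W$, and put $P=P_W\otimes Q$ and $\widehat P=P_W\otimes\widehat Q$. Under the null, $P$ is the law of the data. The Hellinger distance is given by $H^2(P,P')=\int(\sqrt p-\sqrt{p'})^2$.

**Assumption 1.** The density of $(X,Z,Y)$ is $\exp(-\sum_a c_au_a^2)f(u)$, with all $c_a>0$. The function $f$ is twice continuously differentiable, $f\ge1/B$, and $f$ and its derivatives up to order two are bounded by $B$.

This follows from Assumption 1 of Chen et al. when $\beta>2$. The form is inherited by marginals and by $P$. It implies that every conditional density is within constant factors of the corresponding marginal density.

**Assumption 2.** With probability tending to one, $H(\widehat P,P)\le\epsilon_n$. The mutual information satisfies $I(\widehat Q;\mathbf W)\le b_n$.

Sample splitting gives $b_n=0$. A generator stored in $b$ bits has $b_n\le b$, however it was trained. The use of mutual information to control data reuse is due to Russo and Zou (2016) and Xu and Raginsky (2017).

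## 3 Stable statistics and a corrected test

### 3.1 The effect of a generator

For a symmetric statistic $f$, let $\nabla_if$ be $f$ minus its value with row $i$ deleted. Normalising powers of $n$ are held fixed under deletion. Conditions on second differences of this kind follow Chatterjee (2008).

**Definition 1.** The statistic $f$ is *stable* if, for a constant $C$, every tie-free configuration of $n$ rows and every $i$,

$$|\nabla_if|\le C/n,\qquad\sum_{j\ne i}|\nabla_j\nabla_if|\le C/n.$$

Its *influence function* under a law $R$ is $\psi_{f,R}(u)=n\,\mathbb E_R[\nabla_1f\mid\text{row }1=u]$. It is bounded by $C$.

**Lemma 1.** The statistics $U^0$, $U^1$ and $S$ are stable.

Couple a generated replicate $\mathbf u^*$ and an oracle replicate $\mathbf u^\circ$ maximally in each row, independently across rows.

**Proposition 1.** Let $f$ be stable and let $P$ have a density. If Assumption 2 holds with $\epsilon_n=o(n^{-1/4})$ and $b_n=o(\sqrt n)$, then

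$$f(\mathbf u^*)-f(\mathbf u^\circ)=\int\psi_{f,P}\,d(\widehat P-P)+o_P(n^{-1/2}).$$

Proposition 1 needs no smoothness. It reduces calibration to one linear functional of the generator's error. For MCODEC this functional is small, because the contributions of the two neighbour graphs cancel to leading order.

**Lemma 2.** Under Assumption 1 there is $K=K(d,r,s)$ such that, with $\delta_n=(\log n)^Kn^{-\min(1/2,\,2/D)}$,

$$\|\psi_{S,P}\|_{L^2(P)}=O(\delta_n),\qquad \mathbb E_PS=O(\delta_n),\qquad\liminf_n\mathbb E_PU^0>0.$$

**Lemma 3.** Under Assumption 1, let $A_n$ be conditionally independent of $\mathbf u^\circ$ given $\mathbf W$. Then, for a constant $C$ and all $\eta>0$,

$$\limsup_n\mathbb P\bigl(|S(\mathbf u^\circ)-A_n|\le\eta n^{-1/2}\bigr)\le C\eta .$$

The same holds with $\xi_n$ in place of $S$.

Lemma 3 shows that a perturbation of order $o_P(n^{-1/2})$ does not affect the $p$-value.

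### 3.2 A one-step correction

A CEDM also generates the parents. Let $\widehat P_W$ be an estimate of $P_W$ with a density, and put $\widetilde P=\widehat P_W\otimes\widehat Q$. The linear term can then be estimated by the classical one-step device (Bickel et al., 1993).

**Algorithm 1 (corrected CEDMI).**

1. Set $\widehat\psi=\psi_{S,\widetilde P}$. This is an expectation under the fitted model, and we treat it as computed exactly.
2. Compute $\Lambda=n^{-1}\sum_i\{\widehat\psi(W_i,Y_i)-\int\widehat\psi(W_i,y)\,\widehat Q(dy\mid Z_i)\}$.
3. Draw $M$ replicates from $\widehat Q$ and return $\mathsf p^{\rm c}=(1+\sum_m\mathbf 1\{S^{*(m)}+\Lambda\ge S^{\rm obs}\})/(1+M)$.

## 4 Theoretical guarantees

Throughout, $\alpha\in(0,1)$ is fixed and $M$ may depend on $n$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and

$$\text{(i) }\sqrt n\,\epsilon_n^2\to0,\qquad\text{(ii) }b_n/\sqrt n\to0,\qquad\text{(iii) }(\log n)^Kn^{1/2-2/D}\epsilon_n\to0.$$

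Then, whether or not the null holds, the two tests can be coupled so that $\mathbb E|\mathsf p-\mathsf p^\circ|\to0$. In particular, $\limsup_n\mathbb P(\mathsf p\le\alpha)\le\alpha$ under the null.

The law may vary with $n$ if the constants in Assumption 1 are fixed, so local alternatives are included. For $D\le7$, condition (iii) follows from (i). No distribution-shift coefficient is involved.

**Corollary 1.** Suppose Assumption 1 holds. Let a generator trained on $n_1$ rows have Hellinger error at most $n_1^{-\beta/(2\beta+q)}$ times a power of $\log n_1$, with probability tending to one. The conclusions of Theorem 1 hold in each of the following cases.

(a) The training rows are independent of the test sample, and $n\le n_1^t$ for some
$$t<\frac{\beta}{(2\beta+q)\max\{1/4,\ 1/2-2/D\}}.$$

(b) The generator is trained on the test sample itself, is stored in at most $n^{q/(2\beta+q)}$ bits up to a power of $\log n$, and
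$$\beta>\frac q8\max\{4,\ D-4\}.$$

These are the rate and network size that Chen et al. obtain for CEDM. They state their rate in total variation and for real-valued weights, so the Hellinger version and finite precision are hypotheses here. Part (a) more than doubles their exponent for the test sample size, and more than quadruples it when $D\le8$. Part (b) lets every observation serve both purposes.

**Theorem 2.** Suppose Assumptions 1 and 2 hold with (i) and (ii). Suppose also that $H(\widetilde P,P)\le\epsilon_n$ with probability tending to one, and that the mutual information between $(\widehat P_W,\widehat Q)$ and the whole sample is at most $b_n$. Then, for every $D$, $\limsup_n\mathbb P(\mathsf p^{\rm c}\le\alpha)\le\alpha$ under the null. Under a fixed alternative, $\mathbb P(\mathsf p^{\rm c}\le\alpha)\to1$ provided $\alpha(M+1)\ge1$.

If the joint generator has the rate and size in Corollary 1(b), the corrected test thus needs only $\beta>q/2$.

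## 5 Examples of miscalibration

**Theorem 3.** Fix $d,r,s\ge1$, and let $\epsilon_n\in(0,1]$, $b_n\ge0$ and $\alpha(M+1)\ge1$. Suppose one of the following holds:

(a) $\sqrt n\,\epsilon_n^2\to\infty$;

(b) $b_n/(\sqrt n\log n)\to\infty$, and $\epsilon_n\ge n^{-L}$ for some fixed $L>0$;

(c) $n^{1/2-2/D}\epsilon_n\to\infty$.

Then there are a null law satisfying Assumption 1 and generators satisfying Assumption 2 for which $\mathbb P(\mathsf p\le\alpha)\to1$. In cases (a) and (c), the generators are independent of the test sample.

In (a), the generator has small errors that are shared by neighbours in $Z$ but not by neighbours in $(X,Z)$. In (b), it is extremely accurate on average but errs at slightly more than $\sqrt n$ observed values of $Z$. In (c), it is smooth and slightly overstates the effect of $Z$ on $Y$.

It follows that the threshold in Corollary 1(b) cannot be lowered using the error rate and storage size alone. Below that threshold, splitting the sample into two halves gives no guarantee either.

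## 6 Discussion

The calibration of CEDMI depends on the generator's error and on how much it retains about the design. Sample splitting controls only the second quantity, and it is unnecessary when that quantity is $o(\sqrt n)$.

The dimension $D$ matters in practice. The two tests for Akt in the flow cytometry study of Chen et al. have $D=3$, where (iii) is automatic. Their simulations have $D=29$, where (iii) is the binding condition.

The generators in Theorem 3 are constructed examples. They show what accuracy guarantees can imply, and we do not claim that a trained network fails in the same way. We have not studied Algorithm 1 numerically.

## Appendix: Proofs

Constants $c,C>0$ may change from line to line, and $n$ is large. All laws have densities, so ties have probability zero. We use the following standard facts.

- **Efron–Stein.** If $F$ is a function of independent variables and $F_i$ does not involve the $i$th, then $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$. In particular, stable statistics have variance $O(1/n)$.
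- **Donsker–Varadhan.** For bounded $\Xi$, $\mathbb E\,\Xi(A,B)\le I(A;B)+\log\mathbb E'e^{\Xi(A,B)}$, where $A$ and $B$ are independent under $\mathbb E'$.
- **Bounded in-degree** (Stone, 1977). In fixed dimension, a point is among the two nearest neighbours of at most $C$ other points.

Writing $\hat p-p=2\sqrt p(\sqrt{\hat p}-\sqrt p)+(\sqrt{\hat p}-\sqrt p)^2$ gives

$$\Bigl|\int g\,d(\widehat P-P)\Bigr|\le2\|g\|_{L^2(P)}H(\widehat P,P)+\|g\|_\infty H^2(\widehat P,P).\tag{1}$$

For densities $p,p'$ and $p_t=(1-t)p+tp'$, we also have

$$\int\frac{(p'-p)^2}{p_t}\le\frac{2H^2(p,p')}{\min(t,1-t)}.\tag{2}$$

Finally, suppose $\alpha(M+1)\ge1$ and each replicate reaches the observed statistic with probability $o(1)$. Failing to reject requires at least $\lfloor\alpha(M+1)\rfloor\ge\alpha(M+1)/2$ such replicates. Markov's inequality then shows that the rejection probability tends to one. We call this the *counting bound*.

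### A.1 Proof of Lemma 1

Fix $\ell$ and $e$, and drop them from the notation. The summand for row $a$ is $g_a=\#\{k:Y_{N(a)}<Y_k\le Y_a\}$, taken to be zero if $a$ is deleted. Let $\mathcal N_a$ consist of $a$ and its two nearest neighbours. Each row lies in at most $K_0=K_0(D)$ of these sets.

If $i\notin\mathcal N_a$, deleting $i$ does not change the neighbour of $a$, even after one other deletion. Hence $\nabla_ig_a\in\{0,1\}$ both before and after that deletion. It follows that $|\nabla_j\nabla_ig_a|$ is zero if neither index is in $\mathcal N_a$, at most $1$ if exactly one is, and at most $2n$ if both are. Therefore

$$\Bigl|\nabla_i\sum_ag_a\Bigr|\le(K_0+1)n,\qquad\sum_{j\ne i}\Bigl|\nabla_j\nabla_i\sum_ag_a\Bigr|\le(5K_0+3)n.$$

Divide by $n^2$ and sum over $\ell$. ∎

### A.2 Proof of Proposition 1

For a fixed kernel $\widehat Q$, let $H=H(\widehat P,P)$ and $h(z)=H(\widehat Q(\cdot\mid z),Q(\cdot\mid z))$. Then $h^2\le2$ and $\mathbb Eh(Z)^2=H^2$. Define

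$$F(\mathbf W)=\mathbb E_{\widehat Q}[f\mid\mathbf W]-\mathbb E_Q[f\mid\mathbf W],\qquad\bar F=\mathbb E_{\widehat P}f-\mathbb E_Pf.$$

*Step 1: the mean.* We show that

$$\Bigl|\bar F-\int\psi_{f,P}\,d(\widehat P-P)\Bigr|\le CH^2.\tag{3}$$

Let $P'$ be any law with a density, $\nu=P'-P$ and $P_t=P+t\nu$. Let $k_t(u,u')$ be $n(n-1)$ times the conditional mean of $\nabla_1\nabla_2f$ under $P_t$, given that rows 1 and 2 are $u$ and $u'$. This kernel is symmetric. Stability and exchangeability give $\int|k_t(u,u')|P_t(du')\le C$. By the Schur test,

$$k_t\text{ has operator norm at most }C\text{ on }L^2(P_t).\tag{4}$$

Put $\Phi(t)=\mathbb E_{P_t}f$. Since $\nu$ has total mass zero, $\Phi'(0)=\int\psi_{f,P}\,d\nu$ and $\Phi''(t)=\iint k_t\,d\nu\,d\nu$. By (4) and $p_t\ge(1-t)p$,

$$|\Phi(1)-\Phi(0)-\Phi'(0)|\le C\int_0^1(1-t)\int\frac{(p'-p)^2}{p_t}\,dt\le C\int\frac{(p'-p)^2}{p}.$$

Now take $p'=\min(\hat p,2p)+\eta p$, where $\eta=\int(\hat p-2p)_+\le CH^2$. The right side is at most $CH^2$. The total variation distance between $P'$ and $\widehat P$ is at most $\eta$. Replacing $P'$ by $\widehat P$ thus changes the mean of $f$ by at most $C\eta$, by coupling rows, and changes the linear term by at most $C\eta$. This proves (3).

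*Step 2: the design.* Let $F_i$ be $F$ computed without row $i$. Then $F-F_i=\mathbb E_{\widehat Q}[\nabla_if\mid\mathbf W]-\mathbb E_Q[\nabla_if\mid\mathbf W]$, which is at most $C/n$ in absolute value.

Fix the design. Let $\mathbb E_t$ refer to responses drawn from $q_t=(1-t)q+t\hat q$, and let $\sigma_j=\{(\hat q-q)/q_t\}(Y_j\mid Z_j)$. The $\sigma_j$ are centred, so

$$\frac d{dt}\mathbb E_t\nabla_if=\mathbb E_t\Bigl[\sigma_i\nabla_if+\sum_{j\ne i}\sigma_j\nabla_j\nabla_if\Bigr].$$

By Cauchy–Schwarz and stability, the square of this derivative is at most

$$Cn^{-2}\,\mathbb E_t\sigma_i^2+Cn^{-1}\,\mathbb E_t\sum_{j\ne i}\sigma_j^2|\nabla_j\nabla_if|.$$

The sum over $i$ is at most $Cn^{-2}\sum_j\mathbb E_t\sigma_j^2$. Apply (2) and integrate over $t$ using Minkowski's inequality. This yields

$$\sum_i(F-F_i)^2\le Cn^{-2}\Sigma,\qquad\text{where }\Sigma=\sum_jh(Z_j)^2\text{ and }\log\mathbb Ee^{\Sigma}\le4nH^2.$$

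The modified logarithmic Sobolev inequality (Boucheron, Lugosi and Massart, 2013, Theorem 6.6) states that

$$\operatorname{Ent}(e^{\lambda F})\le\sum_i\mathbb E\bigl[e^{\lambda F}\phi(-\lambda(F-F_i))\bigr],\qquad\phi(x)=e^x-x-1.$$

For $|\lambda|\le cn$, the right side is at most $C\lambda^2n^{-2}\mathbb E[\Sigma e^{\lambda F}]$. By entropy duality,

$$\mathbb E[\Sigma e^{\lambda F}]\le\operatorname{Ent}(e^{\lambda F})+4nH^2\,\mathbb Ee^{\lambda F}.$$

For small $c$, the entropy term can be absorbed on the left. Herbst's argument then gives $\log\mathbb Ee^{\lambda(F-\bar F)}\le C\lambda^2H^2/n$.

Now let $\widehat Q$ be random, and let $\mathcal A=\{H\le\epsilon_n\}$. Apply Donsker–Varadhan to $cn|F-\bar F|\mathbf 1_{\mathcal A}$ and to $\Sigma\mathbf 1_{\mathcal A}$:

$$\mathbb E\bigl[|F-\bar F|\mathbf 1_{\mathcal A}\bigr]\le C\Bigl(\frac{b_n+1}n+\epsilon_n^2\Bigr)=o(n^{-1/2}),\qquad\mathbb E[\Sigma\mathbf 1_{\mathcal A}]\le b_n+4n\epsilon_n^2=o(n).\tag{5}$$

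*Step 3: the replicates.* Condition on the data and on $\widehat Q$. Then $f(\mathbf u^*)-f(\mathbf u^\circ)$ has mean $F(\mathbf W)$. Let $J$ be the number of rows in which the two replicates differ. Its conditional mean is at most $\sum_jh(Z_j)\le\sqrt{n\Sigma}$.

Changing one row changes the vector $(\nabla_if)_i$ by at most $C/n$ in $\ell^1$. Efron–Stein therefore bounds the conditional variance by

$$\mathbb E\sum_i\{\nabla_if(\mathbf u^*)-\nabla_if(\mathbf u^\circ)\}^2\le Cn^{-2}\,\mathbb EJ\le Cn^{-1}\sqrt{\Sigma/n}=o_P(1/n).$$

Combining this with (3) and (5) proves the proposition. ∎

### A.3 Proof of Lemma 2

Fix $\ell$ and $e$. Write $V=V^e_\ell\in\mathbb R^m$, and write $Y$ for $Y_\ell$. Let $F$ be the distribution function of $Y$, and let $G_t(v)=P(Y\ge t\mid V=v)$. Define

$$L_t=\sum_a\mathbf 1\{Y_{N(a)}<t\le Y_a\}.$$

The corresponding term of $U^e$ is $n^{-2}\sum_kL_{Y_k}$.

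Insert a row $u$, with coordinates $(v,y)$, into a sample of $n-1$ rows from $P$. The resulting change in $L_t$ is

$$A_t=\mathbf 1\{Y_{N(u)}<t\le y\}+\sum_{a\to u}\bigl(\mathbf 1\{y<t\le Y_a\}-\mathbf 1\{Y_{N(a)}<t\le Y_a\}\bigr).$$

Here $a\to u$ means that $u$ becomes the nearest neighbour of $a$, and $N(a)$ is its former neighbour. As a function of $t$, $A_t$ has bounded total variation. Since the empirical distribution function is within $O(n^{-1/2})$ of $F$ in expected supremum norm, the influence function of this term is

$$n^{-1}\mathbb EL_y+\int\mathbb EA_t\,F(dt)+O(n^{-1/2}).\tag{6}$$

*A local radius.* Put $\rho=\{\log^2n/(np(v))\}^{1/m}$. Let $\varrho(v)=\min(1,\rho)$ if $|v|\le\log n$, and $\varrho(v)=1$ otherwise. For $k\ge1$ and $\theta=\min(1,k/m)$, we have $\min(1,\rho^k)\le\rho^{m\theta}$. Hence

$$\mathbb E\varrho(V)^k\le C(\log n)^{m+2}\,n^{-\min(1,k/m)}.\tag{7}$$

We claim that, uniformly in $t$ and $y$, and with $G=G_t(v)$,

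$$\begin{aligned}\mathbb P(Y_{N(u)}<t\le y)&=\mathbf 1\{t\le y\}(1-G)+O(\varrho^2\log^6n+n^{-1}),\\ \mathbb EA_t&=\mathbf 1\{t\le y\}(1-G)+\mathbf 1\{y<t\}G-G(1-G)+O(\varrho^2\log^6n+n^{-1}).\end{aligned}\tag{8}$$

This is trivial unless $\varrho<\log^{-3}n$, so assume that inequality. Let $\mathcal B$ be the ball of radius $2\rho$ about $v$. By Assumption 1, for $v'\in\mathcal B$ and all $y'$,

$$\frac{p(v',y')}{p(v,y')}=1+\zeta(v',y')+O(\rho^2\log^2n),\tag{9}$$

where $\zeta$ is linear in $v'-v$ and $|\zeta|\le C\rho\log n$.

*Localisation.* Let $\mathcal E$ be the event that every open ball of radius $\rho$, centred within distance $\rho$ of $v$, contains at least two sample points. A covering by $C$ balls of radius $\rho/2$ gives $\mathbb P(\mathcal E^c)\le1/n$.

On $\mathcal E$, the neighbour of $u$ is within distance $\rho$. Moreover, $a\to u$ forces $|V_a-v|<\rho$, since otherwise the ball about $V_a$ through $v$ would contain one of the balls defining $\mathcal E$. The former neighbour of such an $a$ lies in $\mathcal B$.

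Thus $\Phi=A_t\mathbf 1_{\mathcal E}$ is a bounded function of the rows in $\mathcal B$. It is invariant under reflecting all their locations through $v$. The same is true of $\Phi=\mathbf 1\{Y_{N(u)}<t\le y\}\mathbf 1_{\mathcal E}$.

*Freezing the density.* Collapse the complement of $\mathcal B$ to a point. Let $\bar P$ have density $p(v,y')$ on $\mathcal B\times\mathbb R$. The mass of this set is of order $\log^2n/n$. By (9), replacing $P$ by $(1+\zeta)\bar P$ changes $\mathbb E\Phi$ by $O(\rho^2\log^4n)$.

Expand $\prod_i(1+\zeta_i)=1+\sum_i\zeta_i+\mathrm{Rem}$. By reflection, $\bar{\mathbb E}[\Phi\sum_i\zeta_i]=0$. By orthogonality,

$$(\bar{\mathbb E}\,\mathrm{Rem}^2)^{1/2}\le Cn\,\bar{\mathbb E}\zeta^2\le C\rho^2\log^4n.$$

So it suffices to compute $\bar{\mathbb E}\Phi$. Under $\bar P$, the responses in $\mathcal B$ are independent of the locations and exceed $t$ with probability $G$. The event $\mathcal E$ again fails with probability at most $1/n$. With $\omega_m$ the volume of the unit ball, the expected number of $a\to u$ within distance $\rho$ is

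$$\int_{|x|<\rho}(n-1)p(v)\{1-p(v)\omega_m|x|^m\}^{n-2}dx=1+O(n^{-1}).$$

This proves (8). The argument also applies with $n-2$ or $n-3$ sample rows.

*Cancellation.* By (7) with $k=4$, the errors in (8) have $L^2(P)$ norm $O(\delta_n)$ for a suitable $K$. Averaging the first line of (8) over $u$ gives

$$n^{-1}\mathbb EL_t=\mathbb E[G_t(V)\{1-G_t(V)\}]+O(\delta_n)\tag{10}$$

uniformly in $t$, for samples of size $n$ or $n-1$. Under $P$, we have $Y_\ell\perp X\mid V^0_\ell$, so $G_t(V^1_\ell)=G_t(V^0_\ell)$. The leading terms in (6) therefore agree for $e=0$ and $e=1$, which bounds $\psi_{S,P}$.

The function $t\mapsto L_t/n$ has total variation at most $2$. Thus (10) also gives

$$\mathbb E_PU^e=\sum_\ell\int\mathbb E[G_t(1-G_t)]\,F_\ell(dt)+O(\delta_n).$$

The leading term does not depend on $e$. It is bounded away from zero because $G_t(1-G_t)\ge cF_\ell(t)\{1-F_\ell(t)\}$. ∎

### A.4 Proof of Lemma 3

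All statistics here are evaluated on $\mathbf u^\circ$, whose rows are i.i.d. from $P$.

*Removing the ranks.* Let $s_t=(L^0_t-L^1_t)/n$ for coordinate $\ell$, and let $\widetilde S=\sum_\ell\int s_t\,F_\ell(dt)$. Coordinate $\ell$ contributes $n^{-1}\sum_k(s_{Y_k}-\int s\,dF_\ell)$ to $S-\widetilde S$.

Let $\gamma_k$ be the $k$th summand with $s$ computed without row $k$. This changes the summand by $O(1/n)$. The variable $\gamma_k$ is centred given the other rows, and $\mathbb E\gamma_k^2=O(\delta_n^2)$ by (10) and Efron–Stein. Let $\gamma_{k,j}$ omit row $j$ as well. For $j\ne k$, centring gives

$$\mathbb E\gamma_k\gamma_j=\mathbb E(\gamma_k-\gamma_{k,j})(\gamma_j-\gamma_{j,k})=O(n^{-2}).$$

Hence $S-\widetilde S=o_P(n^{-1/2})$.

*A variance bound.* Condition on $A_n$, the design and the first $d-1$ response coordinates. This fixes all neighbour graphs. The variables $\Theta_i=F_d(Y_{id})$ are independent, with densities between $c$ and $C$ on $[0,1]$. Up to a constant,

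$$n\widetilde S=\sum_i\bigl\{(\Theta_i-\Theta_{N^0_d(i)})_+-(\Theta_i-\Theta_{N^1_d(i)})_+\bigr\}.$$

Consider an unordered pair $\{i,j\}$ joined by $N^1_d$ but not by $N^0_d$. Modulo additive functions, its terms equal $-|\Theta_i-\Theta_j|$ or half of that. Its second-order Hoeffding component therefore has variance at least $c$. These components are orthogonal for distinct pairs.

There are at least $n/4$ such pairs with probability tending to one. Indeed, given all the $V^0_d$, the $X_i$ are independent with bounded densities. So the expected number of $N^0_d$-edges with $|X_i-X_j|\le\tau$ is at most $Cn\tau^s$. On the other hand, for each $\tau>0$, all but $o_P(n)$ of the $N^1_d$-edges satisfy this inequality. Let $\tau\downarrow0$. The conditional variance of $n\widetilde S$ is thus at least $cn$, with probability tending to one.

*Normal approximation.* Baldi and Rinott (1989) show that a sum of $n$ variables bounded by one, with variance $\sigma^2$ and a dependency graph of degree $\Delta$, is within $C(n\Delta^2/\sigma^3)^{1/2}$ of the normal law in Kolmogorov distance. Here $\Delta$ is bounded, so the distance is $O(n^{-1/4})$. The claim for $S$ follows.

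By Lemma 2 and Efron–Stein, $\xi_n=S/\mathbb E_PU^0+o_P(n^{-1/2})$. This gives the claim for $\xi_n$. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

Conditions (i) and (iii) imply $\delta_n\epsilon_n=o(n^{-1/2})$. Proposition 1, Lemma 2 and (1) give

$$S(\mathbf u^*)-S(\mathbf u^\circ)=o_P(n^{-1/2}),\qquad U^0(\mathbf u^*)-U^0(\mathbf u^\circ)=O_P(\epsilon_n)+o_P(n^{-1/2}).$$

Also $S(\mathbf u^\circ)=O_P(\delta_n)$, and $U^0(\mathbf u^\circ)$ is bounded away from zero in probability. Hence $\xi_n(\mathbf u^*)-\xi_n(\mathbf u^\circ)=o_P(n^{-1/2})$.

Apply Lemma 3 with $A_n=\xi_n^{\rm obs}$. The two replicates fall on the same side of $\xi_n^{\rm obs}$ with probability tending to one. Averaging over replicates gives $\mathbb E|\mathsf p-\mathsf p^\circ|\to0$. Under the null, for every $\eta>0$,

$$\mathbb P(\mathsf p\le\alpha)\le\mathbb P(\mathsf p^\circ\le\alpha+\eta)+o(1)\le\alpha+\eta+o(1).$$

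This proves Theorem 1.

For Corollary 1, put $a^\star=\max\{1/4,1/2-2/D\}$. In case (a), $b_n=0$ and $\epsilon_n=O(n^{-a})$ for some $a>a^\star$. In case (b), the condition on $\beta$ is equivalent to $\beta/(2\beta+q)>a^\star$, and it implies $q/(2\beta+q)<1/2$. In both cases (i)–(iii) hold. ∎

### A.6 Proof of Theorem 2

Write $\psi=\psi_{S,P}$, and work on the event that both Hellinger bounds hold. Take $P'=\widetilde P$ in Step 1 of A.2. Then

$$\frac d{dt}\psi_{S,P_t}(u)=\int k_t(u,u')\,\nu(du').$$

By (4) and (2), this function has $L^2(P_t)$ norm at most $C\epsilon_n\min(t,1-t)^{-1/2}$. Since $p_t\ge\min(p,\tilde p)$, integration over $t$ gives $\int(\widehat\psi-\psi)^2\min(p,\tilde p)\le C\epsilon_n^2$. Both influence functions are bounded, and $P(\tilde p<p/2)\le C\epsilon_n^2$. Hence

$$\|\widehat\psi-\psi\|_{L^2(P)}\le C\epsilon_n.\tag{11}$$

Put $\Upsilon=\widehat\psi-\int\widehat\psi\,d\widehat Q$ and $\Upsilon_0=\psi-\int\psi\,dQ$, so that $\Lambda$ is the sample mean of $\Upsilon$. Since $|\int\widehat\psi\,d(\widehat Q-Q)|\le Ch(z)$, (11) gives $\|\Upsilon-\Upsilon_0\|_{L^2(P)}\le C\epsilon_n$. Also $\|\Upsilon_0\|_{L^2(P)}=O(\delta_n)$. These bounds hold under the data law $P^\dagger$ as well, because $P^\dagger\le CP$ by Assumption 1.

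Let $P_n$ be the empirical measure. For fixed bounded $g$ with $P^\dagger g^2\le C\epsilon_n^2$, Bernstein's moment bound gives

$$\log\mathbb E\exp\{cn|(P_n-P^\dagger)g|\}\le\log2+Cn\epsilon_n^2.$$

As in (5), Donsker–Varadhan yields $(P_n-P^\dagger)(\Upsilon-\Upsilon_0)=o_P(n^{-1/2})$. Chebyshev's inequality gives the same for the fixed function $\Upsilon_0$. Thus $\Lambda=P^\dagger\Upsilon+o_P(n^{-1/2})$.

Under the null, (1) and (11) give

$$P\Upsilon=-\int\widehat\psi\,d(\widehat P-P)=-\int\psi\,d(\widehat P-P)+O(\epsilon_n^2).$$

By Proposition 1, $S(\mathbf u^*)+\Lambda-S(\mathbf u^\circ)=o_P(n^{-1/2})$. Validity follows from Lemma 3 as in A.5, by comparison with the oracle test based on $S$.

Under a fixed alternative, $\Lambda$ and $S(\mathbf u^*)$ tend to zero in probability. The statistic $\xi_n^{\rm obs}$ converges to a positive constant (Chen et al., 2026, Lemmas 2 and 3). The observed $U^0$ involves only $(Z,Y)$, so it is bounded away from zero in probability by Lemma 2. Hence so is $S^{\rm obs}$, and the counting bound applies. ∎

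### A.7 Proof of Theorem 3

Let the design be standard Gaussian, and let $\varphi$ be the standard normal density. In each law below, one response coordinate $\ell$ has conditional density

$$\varphi(y)\{1+a(z)\tanh y\},\qquad|a|\le1.$$

The other coordinates are independent standard normals. Each of them is independent of its own neighbour graphs, and so contributes $(n+1)/(6n)$ to the mean of both $U^0$ and $U^1$.

Put $g(t)=\int_t^\infty\varphi(y)\tanh y\,dy$ and $\kappa=\int g^2\varphi\in(0,1/4)$. For distinct rows, $\mathbb P(Y_j<Y_k<Y_i)$ is multilinear in $(a_i,a_j,a_k)$, where $a_i=a(Z_i)$. Its constant term is $1/6$, and the coefficient of $a_ia_j$ is $-\kappa$. Given the $a_i$ and the graphs $N^e=N^e_\ell$, coordinate $\ell$ therefore contributes to $U^e$ the mean

$$\frac16-\frac\kappa n\sum_ia_ia_{N^e(i)}+\frac{\bar a}n\sum_i(c_1a_i+c_2a_{N^e(i)})+(\text{terms odd in }a)+O(n^{-1}).\tag{12}$$

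Here $\bar a$ is the average of the $a_i$, and $c_1,c_2$ are constants.

**Cases (a) and (b).** The true law is standard Gaussian, so $\xi_n^{\rm obs}=O_P(n^{-1/2})$. Take $\ell=1$. Partition $\mathbb R^r$ into cubes of side $n^{-1/r}\log n$, and give them independent fair signs. Let $a(z)$ be $\theta(z)$ times the sign of the cube containing $z$, where $\theta\in[0,1]$ is chosen below. The largest number of design points in a cube is $n_{\max}=O_P(\log^{r+1}n)$.

Let $\chi^e_i$ indicate that $Z_i$ and $Z_{N^e(i)}$ share a cube. Nearest-neighbour distances in $Z$ are $O_P(n^{-1/r})$, so $\mathbb E\chi^0_1\to1$.

Next put $\tau_n=n^{-1/(2r+2s)}$. We have $|X_{N^1(1)}-X_1|\le\tau_n$ with probability tending to one. The probability that another row in the cube of $Z_1$ is this close in $X$ is at most $C\tau_n^s\log^rn$. Hence $\mathbb E\chi^1_1\to0$.

Averaging (12) over the signs gives, for a replicate,

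$$\mathbb E[S^*\mid\mathbf W]=-\frac\kappa n\sum_i\theta_i\bigl(\theta_{N^0(i)}\chi_i^0-\theta_{N^1(i)}\chi_i^1\bigr)+O(n_{\max}/n).\tag{13}$$

Generate row $i$ by using its cube's sign with probability $\theta_i$ and ignoring it otherwise. Changing a sign then affects only the rows that use it. Efron–Stein, applied to the signs and the row-wise randomness, gives

$$\operatorname{Var}(S^*\mid\mathbf W)\le Cn^{-2}\Bigl(n+n_{\max}\sum_i\theta_i\Bigr).\tag{14}$$

In case (a), take the constant $\theta=\min(\epsilon_n,n^{-1/8})$. The generator is independent of the data, and its Hellinger error is at most $\theta$. The mean (13) is $-\kappa\theta^2(1+o_P(1))$.

In case (b), let $m=\lfloor\min(cb_n/\log n,\ n^{3/4})\rfloor$, so that $m/\sqrt n\to\infty$. Use a second grid, of side $n^{-2L-3}$. Let $\theta$ indicate those cells that meet $\{|z|\le\log n\}$ and contain $Z_i$ or $Z_{N^0(i)}$ for some $i\le m$. The squared Hellinger error is at most $2mn^{-2L-3}\le\epsilon_n^2$. The information is at most the entropy of $\theta$, which is at most $Cm\log n\le b_n$ for small $c$.

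With probability tending to one, $\theta_j=1$ exactly for the rows $i$ and $N^0(i)$ with $i\le m$. Then

$$\sum_i\theta_i\theta_{N^0(i)}\chi^0_i\ge m(1-o_P(1)),\qquad\sum_i\theta_i\chi_i^1\le\sum_{i\le m}\bigl(\chi^1_i+\chi^1_{N^0(i)}\bigr)=o_P(m).$$

The last step uses $\mathbb E\chi^1_{N^0(1)}\le C\,\mathbb E\chi^1_1$, which follows from bounded in-degree. So (13) is at most $-\kappa(m/n)(1-o_P(1))$.

In both cases (14) is $O_P(1/n)$. Since $0<U^0\le d$, we obtain $\sqrt n\,\xi_n^*\to-\infty$ in probability. The counting bound finishes these two cases.

**Case (c).** The hypothesis forces $D\ge5$. Take $\ell=d$ and $a(z)=\lambda w(z_1)$, with $w=\tanh$. The true law has $\lambda=1/4$ and the generator has $\lambda=(1+\epsilon_n)/4$. Both laws satisfy Assumption 1, and their Hellinger distance is at most $\epsilon_n$.

The odd terms in (12) have mean zero by the symmetry $Z\mapsto-Z$. The term containing $\bar a$ is a product of two centred averages with variances $O(1/n)$. Write $w_i=w(Z_{i1})$ and $\mu^e=\mathbb E[w_1w_{N^e(1)}]$. Then, under either law,

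$$\xi_n=-\frac{\kappa\lambda^2(\mu^0-\mu^1)}{d/6-\kappa\lambda^2\mu^0}+O_P(n^{-1/2}).\tag{15}$$

It remains to show that $\mu^0-\mu^1\ge cn^{-2/D}$.

The coordinates defining $N^e$ are standard Gaussian in dimension $m$, where $m=D$ for $e=1$ and $m=D-s$ for $e=0$. Condition on the location $v$ of row 1 and on the distance $T$ to its neighbour. The direction $x$ of the neighbour has density proportional to $\exp(-T\langle v,x\rangle)$ on the unit sphere. With $\vartheta=\min\{1,T(1+|v|)\}$, Taylor expansion gives

$$\mathbb E[w_{N^e(1)}-w_1\mid v,T]=\frac{T^2}{2m}\{w''(z_1)-2z_1w'(z_1)\}\mathbf 1\{\vartheta<1\}+O(\vartheta^3).$$

The main term is $O(\vartheta^2)$. By the localisation in A.3, $\vartheta\le2\varrho(v)\log^3n$ except with probability $1/n$. So (7) gives $\mathbb E\vartheta^2=o(n^{-2/D})$ when $m<D$, and $\mathbb E\vartheta^3=o(n^{-2/D})$ when $m=D$. In particular, $\mu^0=\mathbb Ew_1^2+o(n^{-2/D})$.

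For $m=D$, observe that

$$w(w''-2z_1w')=-2w'(w^2+z_1w)\le0.$$

This expression is at most $-c$ on $\{|v|\le2,\ z_1\ge1\}$. With probability at least $c$, $v$ lies in this set and $n^{-1/D}\le T\le2n^{-1/D}$. Hence $\mu^1\le\mathbb Ew_1^2-cn^{-2/D}$, as required.

Since $\mu^0>0$, the denominator in (15) is positive and decreasing in $\lambda$. Therefore

$$\xi_n^*-\xi_n^{\rm obs}\le-c\,\epsilon_nn^{-2/D}+O_P(n^{-1/2}).$$

The first term dominates under (c), and the counting bound completes the proof. ∎
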